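\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main Result}
\newtheorem{maincorollary}[theorem]{Main Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\p}{\partial}
\newcommand{\pb}{\bar\partial}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfV}{\mathbf V}
\newcommand{\ttt}{{\mathtt t}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddt}{\tfrac{\dd}{\dd t}}
\newcommand{\cl}{\mathcal}
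\newcommand{\fkB}{\mathfrak B}
\newcommand{\ovol}{\overline{\rm vol}}

\begin{document}
\title[Locally supported solenoidal actuators]{Limits to the stabilization of 2D Navier--Stokes equations by locally supported solenoidal actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodrigues and Seifu asked whether the Navier--Stokes equations, in a convex polygon with Lions boundary conditions, can be stabilized to trajectories by actuators that are both divergence free and locally supported. For every disc in the domain, we construct a forced steady state whose linearization has an unstable mode that no divergence free control vanishing in the disc can affect. Under such controls, some initial errors of size~$\varepsilon$ grow at least to order~$\sqrt\varepsilon$. Consequently, if the supports lie in discs covering a fixed fraction of the area, order~$L/\nu$ actuators are needed to stabilize all targets with Lipschitz constant~$L$, where~$\nu$ is the viscosity. If these discs are disjoint and interior, stabilizing the rest state at rate~$\mu$ requires a transient bound of order~$\mu/\nu$, for any number of actuators. In rectangles, an explicit feedback with domain-independent actuators attains both orders for small initial errors and, with other parameters, stabilizes semiglobally.
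\end{abstract}

\maketitle

\section{Introduction}
In a bounded convex polygon~$\Omega\subset\bbR^2$, consider the controlled Navier--Stokes system
\begin{subequations}\label{NS}
\begin{align}
&\p_ty-\nu\Delta y+\langle y\cdot\nabla\rangle y+\nabla p=f+F,\qquad\diver y=0,\\
&(y\cdot\mathbf n,\curl y)|_{\p\Omega}=0,\qquad y(0)=y_0,
\end{align}
\end{subequations}
under Lions boundary conditions. Here~$\nu>0$ is the viscosity, $\mathbf n$ is the outward normal, $\curl y\coloneqq\p_2y_1-\p_1y_2$ is the vorticity, $f$ is a given body force, and~$F$ is the control. Let~$\bfH$ be the space of square integrable solenoidal (divergence free) fields tangent to~$\p\Omega$. Let~$\bfV\coloneqq\bfH\cap W^{1,2}(\Omega)^2$, with norm~$|y|_\bfV\coloneqq|\curl y|_{L^2}$. We take~$y_0\in\bfV$ and~$F\in L^2_{\rm loc}([0,\infty),\bfH)$.

A \emph{target} is a solution~$y_\ttt$ of~\eqref{NS}, with~$F=0$, that satisfies the hypothesis of~\cite{RS}.
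\begin{assumption}\label{A}
The vorticity~$w_\ttt\coloneqq\curl y_\ttt$ takes values in~$W^{1,2}_0(\Omega)$, and
$C_\ttt\coloneqq|\nabla w_\ttt|_{L^\infty((0,\infty),L^2)}$ is finite.
\end{assumption}

\subsection{Stabilization by solenoidal actuators}
Let~$C\ge1$ and~$\mu\ge0$. We say that a subspace~$\cl U\subset\bfH$ \emph{$(C,\mu)$-stabilizes}~$y_\ttt$ if, for every~$y_0$ in some $\bfV$-neighborhood of~$y_\ttt(0)$, there is a control with values in~$\cl U$ such that
\begin{equation}\label{goal}
|y(t)-y_\ttt(t)|_\bfV\le C\e^{-\mu t}|y_0-y_\ttt(0)|_\bfV\quad\mbox{for all }t\ge0.
\end{equation}
We call~$C$ the transient bound. The control need not be in feedback form.

Rodrigues and Seifu~\cite[Main Result~1.2]{RS} obtain~\eqref{goal} globally, with~$C=1$ and any prescribed~$\mu$. They use finitely many actuators whose \emph{vorticities} are supported in a set of prescribed area. The actuators themselves extend over~$\Omega$ and depend on it, as do the Leray projections of the usual localized forces. They therefore ask~\cite[Sect.~6.2]{RS} for stabilizing actuators that belong to~$\bfH$, have small supports, and can be built without knowing~$\Omega$. Such actuators lie in
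\[
\bfH_S\coloneqq\{\Phi\in\bfH\mid\Phi=0\mbox{ in }\Omega\setminus S\}
\]
for a small set~$S$. We show that they exist in rectangles, in the semiglobal sense. Our main purpose is to show that they are subject to obstructions which the other two kinds of actuators avoid.

\subsection{The main nonstabilizability results}
The first result says that controlling all of the domain except one disc is not enough, even with infinitely many actuators.

\begin{mainresult}\label{MR:hole}
For every integer~$k\ge2$ there is~$\kappa\ge1$, depending only on~$k$, with the following property. For every~$\nu>0$ and every open disc~$\fkB\subset\Omega$, of radius~$d$, there is a steady target~$y_\ttt\in C^k_c(\fkB)^2$, for a steady force~$f$ supported in~$\fkB$, with
\begin{equation}\label{size}
C_\ttt+|\nabla y_\ttt|_{L^\infty}\le\kappa\nu d^{-2},
\end{equation}
and there are~$\sigma\ge\kappa^{-1}\nu d^{-2}$ and~$q\in\bfV\setminus\{0\}$, with~$\curl q$ supported in~$\fkB$, such that for every control with values in~$\bfH_{\Omega\setminus\fkB}$:
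\begin{enumerate}
\item the solutions~$v$ of the system linearized at~$y_\ttt$ satisfy~$(v(t),q)_\bfH=\e^{\sigma t}(v(0),q)_\bfH$;
\item the solutions of~\eqref{NS} satisfy, with~$c=c(\Omega)$,
\[
|(y_0-y_\ttt,q)_\bfH|\le c\,|q|_\bfV\int_0^\infty\e^{-\sigma t}|y(t)-y_\ttt|_\bfV^2\,\dd t.
\]
\end{enumerate}
In particular, $\bfH_{\Omega\setminus\fkB}$ does not $(C,0)$-stabilize~$y_\ttt$, for any~$C$.
\end{mainresult}

The last assertion follows by taking~$y_0=y_\ttt+\varepsilon q$ in~(ii): the error must reach a fixed multiple of~$\sqrt\varepsilon$. The bound~\eqref{size} turns this into a count of actuators.

\begin{maincorollary}\label{MC}
Let~$\ovol<\vol(\Omega)$. There is~$c=c(\Omega,\ovol)>0$ as follows. Let~$\Phi_1,\dots,\Phi_n\in\bfH$ be supported in~$n$ closed discs whose areas sum to at most~$\ovol$. If~$1\le n\le cL/\nu$, then there is a steady target, for a suitable steady force, with~$C_\ttt+|\nabla y_\ttt|_{L^\infty}\le L$, which their span does not $(C,0)$-stabilize for any~$C$.
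\end{maincorollary}

A second, elementary obstruction remains however finely the actuators are distributed. Let~$\alpha_1$ be the first Dirichlet eigenvalue of~$-\Delta$ in~$\Omega$, with $L^2$-normalized eigenfunction~$e_1$.

\begin{mainresult}\label{MR:trans}
Let~$f=0$, let~$S$ be a closed set with~$\Omega\setminus S\ne\emptyset$, and suppose that~$\bfH_S$ $(C,\mu)$-stabilizes the target~$y_\ttt=0$.
\begin{enumerate}
\item If~$C=1$, then~$\mu\le\nu\alpha_1^2\,|\nabla e_1|_{L^2(\Omega\setminus S)}^{-2}$.
\item If~$S\subset\Omega$ and~$\Omega\setminus S$ is connected, then~$C\ge\mu(\nu\alpha_1)^{-1}|e_1|_{L^2(\Omega\setminus S)}$.
\end{enumerate}
\end{mainresult}

Both~$e_1$ and~$\nabla e_1$ are nonzero almost everywhere. Hence these two norms are bounded below uniformly over~$\vol(S)\le\ovol<\vol(\Omega)$. By~(i), the analogue of~\cite[Main Result~1.2]{RS} is false for every sequence of families in~$\bfH$ whose supports cover an area of at most~$\ovol$.

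\subsection{On the sharpness of the lower bounds}
Let~$\Omega=(0,l_1)\times(0,l_2)$ and~$0<r_0<\frac12\min\{l_1,l_2\}$. Fix a smooth~$\beta\ge0$, supported in the unit disc, with~$\int\beta=1$. Divide~$\Omega$ by the uniform~$M\times M$ grid into cells with centers~$x^j$, and set
\[
\beta_j(x)\coloneqq\tfrac{M^2}{r_0^2}\,\beta\bigl(\tfrac M{r_0}(x-x^j)\bigr),\qquad
\Phi_j\coloneqq\curl^*\beta_j\coloneqq(-\p_2\beta_j,\p_1\beta_j).
\]
These actuators are translated and rescaled copies of the fixed field~$\curl^*\beta$, which does not depend on~$\Omega$. They are supported in disjoint discs of total area~$\pi r_0^2$. With~$\phi$ the stream function of~$y-y_\ttt$, we use the feedback
\begin{equation}\label{feed}
F=-\lambda\vol(\Omega)M^{-2}\sum_{j=1}^{M^2}(\phi,\beta_j)_{L^2}\,\Phi_j.
\end{equation}

\begin{mainresult}\label{MR:stab}
Let~$\Omega$ be a rectangle, let~$\mu>0$, and let Assumption~\ref{A} hold.
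\begin{enumerate}
\item Put~$L\coloneqq\min\{|\nabla y_\ttt|_{L^\infty((0,\infty)\times\Omega)},\,C_\ttt\sqrt{\log(M+1)}\}$. There is~$c_*=c_*(\Omega,r_0,\beta)$ such that, if~$\nu M^2\ge c_*(\mu+L)$ and~$\lambda=\nu M^2$, then~\eqref{feed} gives~\eqref{goal} with~$C=c_*M^2$, whenever~$|y_0-y_\ttt(0)|_\bfV\le\nu/(c_*M^2)$.
\item There is~$\lambda>0$ such that, for every~$R>0$ and all~$M\ge M_*(R)$, the feedback~\eqref{feed} gives~\eqref{goal} with some~$C=C(M)$, whenever~$|y_0-y_\ttt(0)|_\bfH\le R$. The numbers~$\lambda$, $M_*$, $C$ depend on the target only through~$C_\ttt$.
\end{enumerate}
\end{mainresult}

Thus both lower bounds have the right order in rectangles. As~$L/\nu\to\infty$ with~$\mu\le L$, order~$L/\nu$ actuators are necessary and sufficient to stabilize locally all targets with Lipschitz constant~$L$. If only~$C_\ttt$ is prescribed, the two counts differ by the square root of a logarithm. As~$\mu/\nu\to\infty$, the best transient bound for the rest state, over all~$M$ and all inputs, is of order~$\mu/\nu$.

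\subsection{Further literature}
Forces that need not be solenoidal can be confined to any open set. This is shown, for no-slip conditions, in~\cite{BTr} for steady targets and in~\cite{BRS} for time-dependent ones. Recent work on rates, feedback design, slip conditions, and numbers of actuators includes~\cite{XXZ,AFS,PR,Opt}; there, too, the localized force is not required to be solenoidal. For steady targets, the Fattorini criterion~\cite{BT} reduces stabilizability to unique continuation~\cite{FL}: an adjoint eigenfunction that vanishes in an open set is zero. Solenoidal controls require the same conclusion when only its \emph{vorticity} vanishes there. Local observation of the vorticity does suffice for the Stokes system; see~\cite{Gue}. Main Result~\ref{MR:hole} shows that, under Lions conditions, it can fail for the Oseen system. We know of no earlier example of this. Compactly supported solenoidal fields also appear in saturation arguments~\cite{Mix}. These act through the nonlinear term, which Main Result~\ref{MR:hole}(ii) allows.

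Our construction borrows several ideas. Unstable vortices are due to Vishik~\cite{Vis}, with compactly supported versions in~\cite{ABC,CFMS}. We add viscosity by means of Riesz projections, as in~\cite{ABC}. Since we need a real simple eigenvalue, we build a different vortex, from the long-wave instability of a thin jet~\cite{DH}. Correcting an underdetermined equation in a distant annulus follows Corvino~\cite{Cor}. Recovering the adjoint unknown by differentiation is Gromov's algebraic solvability, used in control theory in~\cite{CL}. The feedback~\eqref{feed} is of the local average type in~\cite{AT}, applied to the stream function on the grid of~\cite{RS}.

\subsection{Contents and general notation}
Section~\ref{S:set} collects preliminaries. Section~\ref{S:stream} proves Main Result~\ref{MR:trans} and reduces the other lower bounds to a scalar equation, which is solved in Section~\ref{S:proof}. Section~\ref{S:stab} proves Main Result~\ref{MR:stab}, and Section~\ref{S:conc} lists open points.

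We write~$W^j\coloneqq W^{j,2}$ and~$\{a,b\}\coloneqq\p_1a\,\p_2b-\p_2a\,\p_1b$. We use the complex coordinate~$\xi=x_1+ix_2=r\e^{i\theta}$, with~$\p\coloneqq\frac12(\p_1-i\p_2)$ and~$\pb\coloneqq\frac12(\p_1+i\p_2)$. The functions~$K_n$ are the modified Bessel functions; $K_n(r)\sim\sqrt{\pi/(2r)}\,\e^{-r}$ as~$r\to\infty$. The letter~$c$ denotes positive constants that may change from line to line.

\section{Functional setting and families of actuators}\label{S:set}
\subsection{Vector and scalar function spaces}
Let~$H\coloneqq L^2(\Omega)$, with norm~$|\cdot|$ and product~$(\cdot,\cdot)$. Let~$V\coloneqq W^1_0(\Omega)$, with~$|g|_V\coloneqq|\nabla g|$, and let~$A=-\Delta\colon V\to V'$. By convexity, $\mathrm D(A)=V\cap W^2(\Omega)$. As~$\Omega$ is simply connected, we have~$\bfH=\curl^*V$ and~$\bfV=\curl^*\mathrm D(A)$. Moreover, $\curl\curl^*=A$. The function~$\gamma\in V$ is the stream function of~$\curl^*\gamma$.

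\subsection{The actuators}
In a rectangle, put~$h\coloneqq1/M$. The feedback~\eqref{feed} is~$F=-\lambda\curl^*\Pi\phi$, where~$\Pi\phi\coloneqq\vol(\Omega)h^2\sum_j(\phi,\beta_j)\beta_j$. Let~$P\phi$ be equal to~$(\phi,\beta_j)$ in the $j$th cell, so that~$(\Pi\phi,g)=(P\phi,Pg)$.

\begin{lemma}\label{L:act}
With~$c=c(\Omega,r_0,\beta)$, every~$\phi\in V$ satisfies
\[
|P\phi|+|\Pi\phi|+h|\Pi\phi|_V\le c|\phi|,\qquad|P\phi-\phi|+|\Pi\phi-\phi|_{V'}\le ch|\phi|_V.
\]
\end{lemma}
\begin{proof}
The first bound holds because the~$\beta_j$ have disjoint supports and~$|\beta_j|+h|\nabla\beta_j|\le c/h$. Since~$P$ preserves constants in each cell, the Poincar\'e inequality bounds~$P\phi-\phi$. Finally, $|(\Pi\phi-\phi,g)|\le|P\phi-\phi||Pg|+|\phi||Pg-g|$ for~$g\in V$.
\end{proof}

\section{The stream function equation}\label{S:stream}
\subsection{Dynamics of the difference to the target}
Write~$y_\ttt=\curl^*\psi_\ttt$, $y-y_\ttt=\curl^*\phi$, $F=\curl^*\gamma$, and~$z\coloneqq A\phi$. Then
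\begin{equation}\label{z}
\dot z+\nu Az+\{\psi_\ttt,z\}+\{\phi,w_\ttt\}+\{\phi,z\}=A\gamma.
\end{equation}
Solutions are understood with~$z\in L^2_{\rm loc}([0,\infty),V)$ and~$\dot z\in L^2_{\rm loc}([0,\infty),V')$, so that~$z$ is continuous in~$H$. The two transport terms are orthogonal to~$z$. Hence the standard Galerkin argument gives a unique global solution, both for given~$\gamma$ and for~$\gamma=-\lambda\Pi\phi$. Testing with~$\zeta\in\mathrm D(A)$, and writing~$\rho\coloneqq A\zeta$, we find
\begin{equation}\label{test}
\langle\dot z,\zeta\rangle=-\nu(z,\rho)+T(\phi,\zeta)+N(\phi,\zeta)+(\gamma,\rho),
\end{equation}
where~$T(\phi,\zeta)\coloneqq\int_\Omega(z\{\psi_\ttt,\zeta\}+w_\ttt\{\phi,\zeta\})$ and~$N(\phi,\zeta)\coloneqq\int_\Omega z\{\phi,\zeta\}$. Note that
\begin{equation}\label{N}
|N(\phi,\zeta)|\le|z||\nabla\phi|_{L^4}|\nabla\zeta|_{L^4}\le c|z|^2|\rho|.
\end{equation}
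Define
\begin{equation}\label{Q}
Q(\psi,\zeta)\coloneqq\Delta\{\psi,\zeta\}-\{\Delta\psi,\zeta\}=2\sum_{j=1}^2\{\p_j\psi,\p_j\zeta\}+\{\psi,\Delta\zeta\}.
\end{equation}
If~$\psi_\ttt\in C^3_c(\Omega)$ and~$\zeta\in C^3(\Omega)$, integration by parts gives
\begin{equation}\label{TQ}
T(\phi,\zeta)=-(\phi,Q(\psi_\ttt,\zeta)).
\end{equation}

\subsection{Main result in stream function formulation}
\begin{theorem}\label{T}
For every~$k\ge2$ there is~$\kappa=\kappa(k)$ as follows. For all~$\Omega$, $\nu$, and discs~$\fkB\subset\Omega$ of radius~$d$, there are real functions~$\psi_\ttt,\rho\in C_c^{k+1}(\fkB)$, with~$\rho\ne0$, and~$\sigma\ge\kappa^{-1}\nu d^{-2}$, such that~$|\Delta\psi_\ttt|_V+|\nabla^2\psi_\ttt|_{L^\infty}\le\kappa\nu d^{-2}$ and
\begin{equation}\label{eig}
\sigma\rho-\nu\Delta\rho+Q(\psi_\ttt,A^{-1}\rho)=0.
\end{equation}
\end{theorem}

\subsection{Proof of the lower bounds in vector field formulation}
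\begin{proof}[Proof of Main Result~\ref{MR:hole}]
With the data of Theorem~\ref{T}, set~$y_\ttt\coloneqq\curl^*\psi_\ttt$, $f\coloneqq-\nu\Delta y_\ttt+\langle y_\ttt\cdot\nabla\rangle y_\ttt$, $\zeta\coloneqq A^{-1}\rho$, and~$q\coloneqq\curl^*\zeta$. Integrating~\eqref{eig} gives~$\int\rho=0$. If~$F$ vanishes in~$\fkB$, then~$\gamma(t)$ is constant there, so~$(\gamma,\rho)=0$. By~\eqref{test}, \eqref{TQ}, and~\eqref{eig}, the function~$\ell\coloneqq(y-y_\ttt,q)_\bfH=(z,\zeta)=(\phi,\rho)$ satisfies
\[
\dot\ell=\bigl(\phi,\nu\Delta\rho-Q(\psi_\ttt,\zeta)\bigr)+N(\phi,\zeta)=\sigma\ell+N(\phi,\zeta).
\]
For the linearized system~$N$ is absent, which proves~(i). If the integral in~(ii) is finite, then~$\e^{-\sigma t}\ell(t)\to0$ along a sequence of times tending to infinity. Hence~$\ell(0)=-\int_0^\infty\e^{-\sigma t}N\,\dd t$, and~\eqref{N} gives~(ii).
\end{proof}

\begin{proof}[Proof of Main Corollary~\ref{MC}]
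Let~$d\coloneqq a/\sqrt n$. By the Minkowski inequality, the points within distance~$d$ of the discs cover an area of at most~$(\ovol^{1/2}+\sqrt\pi\,a)^2$. The points of~$\Omega$ within distance~$d$ of~$\p\Omega$ cover at most~$a$ times the perimeter. For small~$a=a(\Omega,\ovol)$ the sum is less than~$\vol(\Omega)$. Thus some disc~$\fkB\subset\Omega$ of radius~$d$ misses all the supports. Apply Main Result~\ref{MR:hole} with~$k=2$, and take~$c\coloneqq a^2/\kappa$.
\end{proof}

\begin{proof}[Proof of Main Result~\ref{MR:trans}]
Here~$T=0$, and we may assume~$\mu>0$.

(i) Let~$\chi\in C_c^\infty(\Omega\setminus S)$, with~$0\le\chi\le1$ and~$I\coloneqq\int\chi|\nabla e_1|^2>0$. Put~$\rho\coloneqq-\diver(\chi\nabla e_1)$ and~$\zeta\coloneqq A^{-1}\rho$. Then~$(\gamma,\rho)=0$ for all admissible controls, $|\zeta|_V^2\le I$, and~$|\zeta|\ge(\zeta,e_1)=I/\alpha_1$. Take~$z(0)=\varepsilon\zeta$. By~\eqref{test}, the function~$\ell\coloneqq(z,\zeta)$ is~$C^1$, with~$\dot\ell(0)=-\nu\varepsilon|\zeta|_V^2+O(\varepsilon^2)$. By~\eqref{goal} with~$C=1$, we have~$\ell(t)\le\e^{-\mu t}\ell(0)$, so~$\dot\ell(0)\le-\mu\varepsilon|\zeta|^2$. Letting~$\varepsilon\downarrow0$ gives~$\mu\le\nu\alpha_1^2/I$. Now let~$\chi$ increase to~$1_{\Omega\setminus S}$.

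(ii) The function~$\gamma(t)\in V$ is constant in~$\Omega\setminus S$. This set contains all points of~$\Omega$ near~$\p\Omega$, so the constant is zero. Take~$\rho\coloneqq1_{\Omega\setminus S}\,e_1$ and~$z(0)=\varepsilon e_1$. Integrating~\eqref{test} over~$(0,\infty)$, and using~\eqref{goal} and~\eqref{N}, we obtain
\[
\varepsilon\alpha_1^{-1}|\rho|^2=(z(0),A^{-1}\rho)\le\nu C\mu^{-1}\varepsilon|\rho|+O(\varepsilon^2).
\]
Divide by~$\varepsilon$ and let~$\varepsilon\downarrow0$.
\end{proof}

\section{Proof of the main result in stream function formulation}\label{S:proof}
We start from an adjoint mode in the whole plane whose vorticity decays exponentially, while its rate of strain decays only algebraically. An exponentially small change of the target, acting on this strain in a distant annulus, then removes the tail of the vorticity.

Fix~$m\coloneqq k+1$. Functions are real unless stated otherwise, and real linear operators are extended complex linearly. For real~$a,b$ we have~$\{a,b\}=4\Im(\p a\,\pb b)$ and~$\sum_j\{\p_ja,\p_jb\}=8\Im(\p^2a\,\pb^2b)$. Hence~\eqref{Q} becomes
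\[
Q(\psi,\zeta)=B(\psi,\pb^2\zeta),\qquad\mbox{where}\quad B(\psi,b)\coloneqq16\Im\p(b\,\p\psi)\quad\mbox{for complex }b.
\]
The operator~$B(\cdot,b)$ is formally symmetric and does not enlarge supports. Since~$W^{m+1}$ is an algebra, $|B(\psi,b)|_{W^m}\le c|\psi|_{W^{m+2}}|b|_{W^{m+1}}$. Let~$\cl S\coloneqq\pb^2(-\Delta)^{-1}$ in~$\bbR^2$. This Fourier multiplier has a bounded even symbol, so it is bounded in every~$W^j(\bbR^2)$ and equals its transpose. The planar version of~\eqref{eig}, with~$\nu=1$, is
\begin{equation}\label{E}
\cl E(\sigma,\psi,\rho)\coloneqq(\sigma-\Delta)\rho+B(\psi,\cl S\rho)=0.
\end{equation}

\subsection{A vortex with a real unstable eigenvalue}
Let~$X$ be the space of complex functions~$g(r)\e^{2i\theta}$ in~$L^2(\bbR^2)$.

\begin{lemma}\label{L:vortex}
There are a radial~$\psi_0\in C_c^\infty(\bbR^2)$ and~$\rho_*\in X\cap\bigcap_jW^j(\bbR^2)$ such that the operator~$\cl J\coloneqq\cl E(1,\psi_0,\cdot)$ satisfies
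\begin{equation}\label{simple}
\cl J\rho_*=0,\qquad X=\cl J(X\cap W^2)\oplus\mathbb C\rho_*.
\end{equation}
Moreover, with~$\rho_0\coloneqq\Re\rho_*$ and~$b_0\coloneqq\cl S\rho_0$, the functions~$\rho_0$ and~$b_0-3\bar\xi^{-4}$, and all their derivatives, are~$O(\e^{-r})$ as~$r\to\infty$.
\end{lemma}
\begin{proof}
Given~$\omega\in C_c^\infty(0,\infty)$, let~$\psi(r)\coloneqq-\int_r^\infty t\omega(t)\,\dd t$, so that~$\{\psi,\cdot\}=\omega\p_\theta$. The stream function of~$\rho=g\e^{2i\theta}\in X$ is~$\zeta=Z\e^{2i\theta}$, where
\begin{equation}\label{Z}
4Z(r)=r^{-2}\int_0^rt^3g\,\dd t+r^2\int_r^\infty t^{-1}g\,\dd t.
\end{equation}
From~$\Delta\psi=2\omega+r\omega'$ and~\eqref{Q} we find, for~$\epsilon\ge0$,
\[
\cl L_\epsilon\rho\coloneqq\epsilon\Delta\rho-Q(\psi,\zeta)=\epsilon\Delta\rho+2i\omega\rho-\cl K\rho,\qquad\cl K\rho\coloneqq4i\omega'(Z'-Z/r)\e^{2i\theta}.
\]
By~\eqref{Z}, $\cl K$ is Hilbert--Schmidt in~$X$. So the spectrum of~$\cl L_\epsilon$ in the open right half plane consists of isolated eigenvalues of finite multiplicity. Take real $L^2$-orthonormal~$\eta_1,\eta_2\in C_c^\infty(0,1)$, put~$s\coloneqq\log r$, and choose
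\[
2\omega\coloneqq\delta^{-1/2}(\eta_1\cos\vartheta+\eta_2\sin\vartheta)(s/\delta),\qquad\vartheta\in[0,\pi].
\]
Let~$\Sigma\coloneqq\{\sigma\in\mathbb C\mid|\sigma-1|\le\frac12\}$.

\emph{Step 1: the inviscid eigenvalue.} Write~$Z=r\,u(s)$ and~$a\coloneqq\sigma-2i\omega$. In this step primes denote $s$-derivatives. Then
\begin{equation}\label{ode}
(\sigma-\cl L_0)\rho=-r^{-1}\bigl(a(u''+2u'-3u)+2a'u'\bigr)\e^{2i\theta},
\end{equation}
so the eigenvalue equation is~$(pu')'=3pu$, with~$p\coloneqq a^2\e^{2s}$. An eigenfunction vanishes for~$s\notin[0,\delta]$. By~\eqref{Z}, its~$u$ is then a multiple of~$\e^s$ for~$s\le0$, and of~$\e^{-3s}$ for~$s\ge\delta$. Let~$u_\sigma$ be the solution that equals~$\e^s$ for~$s\le0$. The eigenvalues in~$\Sigma$ are exactly the zeros of the holomorphic function
\[
E(\sigma)\coloneqq u_\sigma'(\delta)+3u_\sigma(\delta),
\]
and each has a one-dimensional eigenspace.

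Let~$\delta\to0$. Uniformly in~$(\sigma,\vartheta)$, we have~$|1/p|\le4$ in~$[0,\delta]$, $\int_0^\delta|p|\le c$, and~$\int_0^\delta p\to-1$. By the Gronwall inequality, $(u_\sigma,pu_\sigma')$ is bounded in~$[0,\delta]$. It follows that~$u_\sigma\to1$ there, and that~$(pu_\sigma')(\delta)\to\sigma^2-3$. Thus~$E(\sigma)\to4-3\sigma^{-2}$ uniformly. The limit has one zero in~$\Sigma$, namely~$\sqrt3/2$. By Rouch\'e's theorem we can fix~$\delta$ so that, for every~$\vartheta$, the function~$E$ has exactly one zero~$\sigma$ in~$\Sigma$, which is simple and interior.

This eigenvalue is algebraically simple. Indeed, let~$\rho$ be the eigenfunction given by~$u_\sigma$, and suppose that~$(\sigma-\cl L_0)\widehat\rho=-\rho$. Then~$\widehat\rho$ also vanishes for~$s\notin[0,\delta]$. By~\eqref{ode}, its function~$\widehat u$ solves the same inhomogeneous equation as~$\p_\sigma u_\sigma$. Their difference is a multiple of~$\e^s$ for~$s\le0$, hence a multiple of~$u_\sigma$. Since~$\widehat u'(\delta)+3\widehat u(\delta)=0$, we get~$\p_\sigma E(\sigma)=0$, a contradiction.

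Also, $u_\sigma$ does not vanish for~$s\ge\delta$, so~\eqref{Z} gives~$\int\bar\xi^2\rho\ne0$. Thus the bounded functional
\[
\Xi\rho\coloneqq\int_{\bbR^2}\bar\xi^2(2i\omega-\cl K)\rho
\]
is nonzero on the eigenfunction, where it equals~$\sigma\int\bar\xi^2\rho$.

\emph{Step 2: viscosity.} The operators~$\cl R_\epsilon\coloneqq(\sigma-\epsilon\Delta-2i\omega)^{-1}$ are holomorphic for~$\Re\sigma>0$, with norm at most~$2$ in~$\Sigma$. On~$X\cap W^2$ we have~$\cl R_\epsilon-\cl R_0=\epsilon\cl R_\epsilon\Delta\cl R_0$. So~$\cl R_\epsilon\to\cl R_0$ strongly as~$\epsilon\to0$, uniformly in~$(\sigma,\vartheta)$, and likewise for the adjoints. By compactness, $\cl R_\epsilon\cl K$ and~$\cl K\cl R_\epsilon$ converge in norm. For small~$\epsilon$ and~$\sigma\in\p\Sigma$,
\[
(\sigma-\cl L_\epsilon)^{-1}=\cl R_\epsilon-(1+\cl R_\epsilon\cl K)^{-1}\cl R_\epsilon\cl K\cl R_\epsilon,
\]
and the first term has zero integral over~$\p\Sigma$. The Riesz projections therefore converge in norm, uniformly in~$\vartheta$. They are continuous in~$\vartheta$. We can thus fix~$\epsilon>0$ so that, for all~$\vartheta$, the operator~$\cl L_\epsilon$ has exactly one eigenvalue~$\sigma(\vartheta)$ in~$\Sigma$, which is algebraically simple, and~$\Xi$ is nonzero on its eigenfunction.

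The map~$\vartheta\mapsto\sigma(\vartheta)$ is continuous. Conjugating the profile~$g$ exchanges the operators for~$\omega$ and~$-\omega$, so~$\sigma(\pi)=\overline{\sigma(0)}$. Hence~$\sigma=\sigma(\vartheta)$ is real for some~$\vartheta$, which we fix.

\emph{Step 3: the tail.} The eigenfunction~$\rho$ lies in every~$W^j$, by elliptic regularity. For large~$r$ it is a multiple of~$K_2(r\sqrt{\sigma/\epsilon})\e^{2i\theta}$. Testing its equation with the harmonic function~$\bar\xi^2$ gives~$\sigma\int\bar\xi^2\rho=\Xi\rho\ne0$.

Set~$\psi_0(x)\coloneqq\epsilon^{-1}\psi(x\sqrt{\epsilon/\sigma})$. This dilation transforms~$\sigma-\cl L_\epsilon$ into~$\sigma\cl J$, so the dilated eigenfunction~$\rho_*$ satisfies~\eqref{simple}. For large~$r$ we have~$\Delta\rho_*=\rho_*$, so~$\zeta_*+\rho_*$ is harmonic, where~$\zeta_*$ is the stream function of~$\rho_*$. By~\eqref{Z}, this sum is a nonzero multiple of~$r^{-2}\e^{2i\theta}=\bar\xi^{-2}$. Normalize the multiple to be~$1$. Then~$b_0=\pb^2\Re\zeta_*=3\bar\xi^{-4}-\pb^2\rho_0$ for large~$r$.
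\end{proof}

\subsection{Surjectivity of the linearized equation in the plane}
The derivative of~$\cl E$ at~$(1,\psi_0,\rho_0)$ is
\[
\cl D_0(\tau,\psi,\rho)\coloneqq\tau\rho_0+B(\psi,b_0)+\cl J\rho.
\]

\begin{lemma}\label{L:plane}
There is a finite-dimensional space~$Y\subset C_c^\infty(\bbR^2)$ such that~$\cl D_0\colon\bbR\times Y\times W^{m+2}(\bbR^2)\to W^m(\bbR^2)$ has a bounded linear right inverse.
\end{lemma}
\begin{proof}
The operator~$\cl J\colon W^{m+2}\to W^m$ is a compact perturbation of~$1-\Delta$. Its range is closed, with a finite-dimensional annihilator~$\cl N\subset W^{-m}$. It suffices to show that~$\phi\in\cl N$ is zero if it annihilates~$\rho_0$ and~$B(\psi,b_0)$ for all~$\psi\in C_c^\infty(\bbR^2)$.

Elements of~$\cl N$ solve~$(1-\Delta)\phi=16\Im\cl S(\p\psi_0\,\p\phi)$. By iteration they belong to every~$W^j$, and
\begin{equation}\label{fourth}
\Delta(1-\Delta)\phi=-16\Im\pb^2(\p\psi_0\,\p\phi).
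\end{equation}
As~$\cl N$ is rotation invariant and finite-dimensional, $\phi$ has finitely many angular Fourier modes. By~\eqref{fourth}, each solves a linear ordinary differential equation of order four, regular in~$(0,\infty)$. It is thus enough to prove that~$\phi=0$ for large~$r$.

Take~$\psi=\chi(x/R)|x|^2$, where~$\chi\in C_c^\infty$ equals~$1$ near~$0$, and let~$R\to\infty$. We have~$|B(\psi,b_0)|\le c(|b_0|+r|\p b_0|)\in L^2$, and~$B(|x|^2,b_0)=-2\p_\theta\rho_0=4\Im\rho_*$ by~\eqref{Q}. So~$\phi$ annihilates~$\Im\rho_*$, as well as~$\Re\rho_*$. By~\eqref{simple} it annihilates~$X$. Being real, it has no modes~$\pm2$.

For large~$r$ we have~$\Delta(1-\Delta)\phi=0$. Since~$\phi\in L^2$, there it takes the form
\[
\phi=\Re\sum_{n\ge3}a_n\xi^{-n}+\sum_{n\in\mathbb Z}c_nK_n(r)\e^{in\theta},\qquad c_{-n}=\overline{c_n},
\]
with finite sums. The symmetry of~$B(\cdot,b_0)$ gives~$B(\phi,b_0)=0$. By Lemma~\ref{L:vortex}, this implies
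\begin{equation}\label{tail}
|\Im(\xi^4\p^2\phi)|\le c\,r^8\e^{-r}(|\nabla\phi|+|\nabla^2\phi|)\quad\mbox{pointwise, for large }r.
\end{equation}
Thus~$\Im\sum_{n\ge3}n(n+1)a_n\xi^{2-n}$ decays exponentially, and all~$a_n$ vanish. Next, we have~$\p^2(K_n\e^{in\theta})=\frac14K_{n-2}\e^{i(n-2)\theta}$. Divide~\eqref{tail} by~$r^4K_0(r)$ and let~$r\to\infty$. We obtain~$\sin(2\theta)\sum_nc_n\e^{in\theta}=0$ for all~$\theta$. So all~$c_n$ vanish too.
\end{proof}

\subsection{Corrections supported in an annulus}
The next lemma preserves the support, loses no derivatives, and has a polynomial cost. We need all three properties. Let~$\cl A_R\coloneqq\{R<r<4R\}$.

\begin{lemma}\label{L:ann}
There is~$c=c(m)$ such that, for all~$R\ge1$, the operator
\[
W_0^{m+2}(\cl A_R)^2\to W_0^m(\cl A_R),\qquad(\psi,\rho)\mapsto(1-\Delta)\rho+B(\psi,3\bar\xi^{-4}),
\]
has a linear right inverse of norm at most~$cR^c$.
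\end{lemma}
\begin{proof}
A dilation changes the norms by powers of~$R$. So it suffices to treat~$(R^2-\Delta)\rho+B(\psi,3\bar\xi^{-4})$ in~$\cl A_1$. Note that~$B(\psi,3\bar\xi^{-4})=48r^{-4}\Im(\e^{4i\theta}\p^2\psi)$. Write~$\|\cdot\|_{-j}$ for the norm of~$W^{-j}(\cl A_1)=W_0^j(\cl A_1)'$. For real~$\phi\in W^{-m}(\cl A_1)$, put
\[
G\coloneqq\p^2\phi,\quad U\coloneqq\e^{4i\theta}G,\quad g_1\coloneqq(R^2-\Delta)\phi,\quad g_2\coloneqq\Im U,
\]
and~$\mathfrak g\coloneqq\|g_1\|_{-m-2}+\|g_2\|_{-m-2}$. By duality in Hilbert spaces, the lemma follows from
\begin{equation}\label{dual}
\|\phi\|_{-m}\le cR^{12}\mathfrak g.
\end{equation}

\emph{Step 1: an estimate with loss of derivatives.} From~$(R^2-\Delta)G=\p^2g_1$ we get
\[
(R^2-\Delta+16r^{-2}+8ir^{-2}\p_\theta)U=\e^{4i\theta}\p^2g_1.
\]
The imaginary part reads
\[
8r^{-2}\p_\theta\Re U=\Im(\e^{4i\theta}\p^2g_1)-(R^2-\Delta+16r^{-2})g_2.
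\]
Hence~$\|\p_\theta U\|_{-m-4}\le cR^2\mathfrak g$. Since~$\p\,\p_\theta=(\p_\theta+i)\p$, we have
\[
\e^{-4i\theta}\p_\theta U=(\p_\theta+4i)\p^2\phi=\p^2(\p_\theta+2i)\phi.
\]
Apply~$16\pb^2$ and take the imaginary part. The right side becomes~$2\Delta^2\phi$, so~$\|\Delta^2\phi\|_{-m-6}\le cR^2\mathfrak g$. The identity~$R^4\phi=\Delta^2\phi+(R^2+\Delta)g_1$ now gives
\begin{equation}\label{loss}
\|\phi\|_{-m-6}\le c\,\mathfrak g.
\end{equation}

\emph{Step 2: recovering the derivatives.} For~$j\ge0$, every function in~$W_0^j(\cl A_1)$ with zero mean is the divergence of a field in~$W_0^{j+1}(\cl A_1)^2$, with a corresponding bound for the norm~\cite[Thm.~III.3.3]{Gal}. By duality this gives the Ne\v cas inequality~$\|u\|_{-j}\le c(\|\nabla u\|_{-j-1}+\|u\|_{-j-1})$. Using it three times, we find
\[
\|\phi\|_{-j}\le c(\|\nabla^3\phi\|_{-j-3}+\|\phi\|_{-j-1}),\qquad j\ge m.
\]
The third derivatives of~$\phi$ are linear combinations of~$\p G$, $\pb G$, and their conjugates. We have
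\[
4\pb G=\p(R^2\phi-g_1),\qquad G=\e^{-8i\theta}\overline G+2i\e^{-4i\theta}g_2.
\]
The first identity bounds~$\pb G$. Applying~$\p$ to the second one then bounds~$\p G$, because~$\p\overline G=\overline{\pb G}$. Altogether,
\[
\|\phi\|_{-j}\le c(\mathfrak g+R^2\|\phi\|_{-j-1}),\qquad m\le j\le m+5.
\]
These six inequalities and~\eqref{loss} give~\eqref{dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{T}}
Let~$R\ge1$ be so large that~$\psi_0$ and the elements of~$Y$ are supported in~$\{r<R\}$. Constants~$c$ are independent of~$R$. Put
\[
\cl X\coloneqq\bbR\times W_0^{m+2}(\{r<4R\})^2,\qquad\cl Y\coloneqq W_0^m(\{r<4R\}),
\]
with functions extended by zero. Then~$\cl E$ maps~$\cl X$ into~$\cl Y$. Let~$\chi$ be a dilation of a fixed smooth cutoff, equal to~$1$ for~$r\le3R$ and to~$0$ for~$r\ge4R$. Let~$\chi_1(x)\coloneqq\chi(2x)$. Put~$\mathbf x_R\coloneqq(1,\psi_0,\chi\rho_0)\in\cl X$, and let~$\cl D_R\colon\cl X\to\cl Y$ be the derivative of~$\cl E$ at~$\mathbf x_R$. By Lemma~\ref{L:vortex},
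\begin{equation}\label{approx}
|\cl E(\mathbf x_R)|_{\cl Y}+\|\cl D_R-\cl D_0\|_{\cl X\to W^m(\bbR^2)}\le c\,\e^{-R}.
\end{equation}

\emph{Step 1: an approximate right inverse.} Let~$g\in\cl Y$. Apply Lemma~\ref{L:ann} to~$(1-\chi_1)g$, obtaining~$(\psi_2,\rho_2)$. Then use Lemma~\ref{L:plane} to solve
\[
\cl D_0(\tau,\psi_1,\rho_1)=\chi_1g-B(\psi_0,\cl S\rho_2).
\]
All these quantities are linear in~$g$, with norms at most~$cR^c|g|_{\cl Y}$. Define
\[
\cl Ig\coloneqq(\tau,\psi_1+\psi_2,\chi\rho_1+\rho_2)\in\cl X.
\]
By construction,
\[
\cl D_0\cl Ig-g=B(\psi_2,b_0-3\bar\xi^{-4})-\cl J((1-\chi)\rho_1).
\]
The first term has $W^m$-norm at most~$cR^c\e^{-R}|g|_{\cl Y}$, because~$\psi_2$ is supported in~$\{r\ge R\}$. For the second, note that~$(1-\Delta)\rho_1$ is the sum of~$-\tau(1-\chi_1)\rho_0$, which obeys the same bound, and a function supported in~$\{r\le2R\}$ of norm at most~$cR^c|g|_{\cl Y}$. The kernel~$K_0(r)/(2\pi)$ of~$(1-\Delta)^{-1}$ and its derivatives of order up to~$m+2$ have norms at most~$cR\e^{-R}$ in~$L^1(\{r\ge R\})$. As~$1-\chi$ is supported in~$\{r\ge3R\}$, the Young inequality gives~$|(1-\chi)\rho_1|_{W^{m+2}}\le cR^c\e^{-R}|g|_{\cl Y}$. With~\eqref{approx}, we arrive at
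\begin{equation}\label{inv}
\|\cl I\|_{\cl Y\to\cl X}\le cR^c,\qquad\|\cl D_R\cl I-1\|_{\cl Y\to\cl Y}\le cR^c\e^{-R}.
\end{equation}

\emph{Step 2: the boundary.} Let~$\widetilde\Omega$ be any bounded convex polygon containing~$\{r<\Lambda\}$, where~$\Lambda\ge8R$. Let~$d_0\ge\Lambda$ be the distance from~$0$ to its boundary. Write its Green function as~$\frac1{2\pi}(\Gamma(x,x')-\log|x-x'|)$. For~$|x'|\le d_0/2$, let~$x''$ be the reflection of~$x'$ in a supporting line at distance~$d_0$ from~$0$. The maximum principle gives
\[
\log(d_0/2)\le\Gamma(x,x')\le\log|x-x''|\le\log(4d_0)\quad\mbox{for }|x|<d_0.
\]
So the harmonic function~$\Gamma(\cdot,x')$ has oscillation at most~$\log8$ there. Its derivatives of order~$j\ge1$ are thus bounded by~$c_j\Lambda^{-j}$ in~$\{r\le4R\}$.

If~$\rho$ is supported in~$\{r\le4R\}$ and~$\zeta$ is its Dirichlet stream function in~$\widetilde\Omega$, it follows that~$\pb^2\zeta=\cl S\rho+\cl H\rho$, with~$\cl H$ linear and
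\begin{equation}\label{H}
|\cl H\rho|_{C^{m+1}(\{r\le4R\})}\le cR\Lambda^{-2}|\rho|_{L^2}.
\end{equation}
Equation~\eqref{eig} in~$\widetilde\Omega$, with~$\nu=1$, reads~$\widetilde{\cl E}(\sigma,\psi,\rho)\coloneqq\cl E(\sigma,\psi,\rho)+B(\psi,\cl H\rho)=0$.

\emph{Step 3: the fixed point.} Consider the map
\[
g\mapsto g-\widetilde{\cl E}(\mathbf x_R+\cl Ig)\quad\mbox{on the ball }|g|_{\cl Y}\le\e^{-R/2}.
\]
The map~$\cl E$ is a quadratic polynomial, whose quadratic part is bounded independently of~$R$. By~\eqref{approx}, \eqref{inv}, and~\eqref{H}, the value of our map at~$0$ has norm at most~$c\,\e^{-R}+cR^c\Lambda^{-2}$. Its Lipschitz constant is at most~$cR^c(\e^{-R/2}+\Lambda^{-2})$. Choose first~$R$ and then~$\Lambda$ large, depending only on~$k$. The map is then a contraction of the ball into itself. Its fixed point gives a zero~$(\widetilde\sigma,\widetilde\psi,\widetilde\rho)\in\cl X$ of~$\widetilde{\cl E}$, within distance~$cR^c\e^{-R/2}$ of~$\mathbf x_R$. For large~$R$, we have~$\widetilde\sigma\ge\frac12$, $\widetilde\rho\ne0$, and~$|\widetilde\psi|_{W^{m+2}}\le c$. Recall that~$W^{m+2}\subset C^{k+1}$.

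\emph{Step 4: scaling.} Let~$x_0$ be the center of~$\fkB$, and let~$l\coloneqq d/\Lambda$. Apply the above to~$\widetilde\Omega\coloneqq(\Omega-x_0)/l$, and set
\[
\psi_\ttt(x)\coloneqq\nu\widetilde\psi\bigl(\tfrac{x-x_0}l\bigr),\qquad\rho(x)\coloneqq\widetilde\rho\bigl(\tfrac{x-x_0}l\bigr),\qquad\sigma\coloneqq\nu l^{-2}\widetilde\sigma.
\]
These solve~\eqref{eig}, with supports in~$\{|x-x_0|\le d/2\}$. Both~$|\Delta\psi_\ttt|_V$ and~$|\nabla^2\psi_\ttt|_{L^\infty}$ are at most~$c\nu l^{-2}=c\Lambda^2\nu d^{-2}$.\qed

\section{Proof of the stabilizability result}\label{S:stab}
Here~$\Omega$ is a rectangle, $h=1/M$, and~$\gamma=-\lambda\Pi\phi$. Constants~$c$, $c_j$ depend only on~$(\Omega,r_0,\beta)$. Stream functions extend by odd reflection to periodic functions. This shows that~$|\psi_\ttt|_{W^3}\le cC_\ttt$, and that~\eqref{TQ} holds for~$\zeta=A^{-1}\phi$. Testing~\eqref{z} with~$z$, and using Lemma~\ref{L:act}, we obtain
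\begin{equation}\label{ens}
\tfrac12\ddt|z|^2+\nu|z|_V^2\le\bigl(|w_\ttt\nabla\phi|+c\lambda h^{-1}|\phi|\bigr)|z|_V.
\end{equation}

\subsection{Proof of Main Result~\ref{MR:stab}(i)}
We first claim that
\begin{equation}\label{mult}
|g\nabla y_\ttt|\le cL(|g|+h|\nabla g|)\quad\mbox{for }g\in W^1(\Omega).
\end{equation}
This is clear for the first entry in the definition of~$L$. For the second, let~$p\coloneqq4+\log M$ and~$\frac1{p'}\coloneqq\frac12-\frac1p$. The Trudinger embedding gives~$|\nabla y_\ttt|_{L^p}\le c\sqrt p\,C_\ttt$. The H\"older and Ladyzhenskaya inequalities give~$|g|_{L^{p'}}\le ch^{-2/p}(|g|+h|\nabla g|)$. Since~$h^{-2/p}\le\e^2$, the claim follows.

Put~$a_j\coloneqq h^j|A^{j/2}\phi|$, and recall that~$\lambda=\nu h^{-2}$. Take~$\zeta=A^{-1}\phi$ in~\eqref{test}. The last term in~\eqref{Q} contributes~$(\phi,\{\psi_\ttt,\phi\})=0$. By~\eqref{mult} and~\eqref{N},
\[
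\tfrac12\ddt a_0^2+\lambda(a_1^2+|P\phi|^2)\le cL(a_0+a_1)a_0+ch^{-4}a_0a_2^2.
\]
Lemma~\ref{L:act} gives~$a_0\le|P\phi|+ca_1$. As~$L\le\lambda/c_*$, for large~$c_*$ we get
\[
\ddt a_0^2+c_1\lambda a_0^2\le ch^{-4}a_0a_2^2.
\]
Next, multiply~\eqref{ens} by~$h^4$ and use~\eqref{mult}, to find~$\frac12\ddt a_2^2+\lambda a_3^2\le c\lambda(a_0+a_1+a_2)a_3$. The interpolation inequalities~$a_j\le a_0^{1-j/3}a_3^{j/3}$ and the Young inequality give
\[
\ddt a_2^2+\lambda a_2^2\le c_2\lambda a_0^2.
\]
So~$E\coloneqq a_2^2+2c_2c_1^{-1}a_0^2$ satisfies
\[
\dot E\le-2c_3\lambda E+c_4h^{-4}E^{3/2},\qquad h^4|z|^2\le E\le c|z|^2.
\]
If~$|z(0)|\le\nu h^2/c_*$ with~$c_*$ large, then~$c_4h^{-4}E^{1/2}<c_3\lambda$ at time~$0$, and hence at all times. Therefore~$|z(t)|\le cM^2\e^{-c_3\lambda t/2}|z(0)|$. Finally, $c_3\lambda/2\ge\mu$ for large~$c_*$.\qed

\subsection{Proof of Main Result~\ref{MR:stab}(ii)}
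Let~$v\coloneqq y-y_\ttt$. We compare the feedback with the full damping~$-\lambda v$, where~$\lambda\ge\mu+1$ will be fixed below, independently of~$h$. Define
\[
\eta(t)\coloneqq-\lambda\int_0^t\e^{-(t-s)(\nu A+\lambda)}(\Pi-1)\phi(s)\,\dd s,\qquad u\coloneqq\curl^*\eta,\qquad\widetilde v\coloneqq v-u,
\]
and~$\Theta(t)\coloneqq\max_{s\le t}\e^{\mu s}|v(s)|_\bfH$. Lemma~\ref{L:act} and interpolation give~$|A^{-1/8}(\Pi-1)\phi|\le ch^{1/4}|v|_\bfH$. Also, $|u|_{L^4}\le c|A^{3/4}\eta|$ and~$\|A^{7/8}\e^{-t\nu A}\|\le(\nu t)^{-7/8}$. Thus
\begin{equation}\label{corr}
\e^{\mu t}|u(t)|_{L^4}\le D_1h^{1/4}\Theta(t),
\end{equation}
with~$D_1$ independent of~$h$ and~$y_0$. The field~$\widetilde v$ satisfies
\begin{align*}
\tfrac12\ddt|\widetilde v|_\bfH^2+\nu|\widetilde v|_\bfV^2+\lambda|\widetilde v|_\bfH^2
&=\bigl(\langle(y_\ttt+v)\cdot\nabla\rangle\widetilde v,u\bigr)+\bigl(\langle v\cdot\nabla\rangle\widetilde v,y_\ttt\bigr)\\
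&\le c|\widetilde v|_\bfV\bigl(C_\ttt+|u|_{L^4}\bigr)\bigl(|\widetilde v|_{L^4}+|u|_{L^4}\bigr).
\end{align*}
As long as~$|u|_{L^4}\le1$, the Ladyzhenskaya and Young inequalities bound this by~$\nu|\widetilde v|_\bfV^2+D_0(|\widetilde v|_\bfH^2+|u|_{L^4}^2)$, where~$D_0=D_0(\Omega,\nu,C_\ttt)$. Fix~$\lambda\coloneqq D_0+\mu+1$. The Gronwall inequality and~\eqref{corr} then give
\[
\Theta(t)\le|v(0)|_\bfH+D_2h^{1/4}\Theta(t),
\]
with~$D_2$ independent of~$h$ and~$y_0$. Take~$h$ so small that~$D_2h^{1/4}\le\frac13$ and~$2RD_1h^{1/4}\le1$. While~$\Theta\le2R$, we have~$|u|_{L^4}\le1$, and so~$\Theta\le\frac32|v(0)|_\bfH\le\frac32R$. By continuity this holds for all times.

It remains to pass to the norm of~$\bfV$. The right side of~\eqref{ens} is at most~$D_3|z||z|_V$, where~$D_3$ also depends on~$M$. Moreover, $|z|^2\le|v|_\bfH|z|_V$. Hence
\[
\ddt|z|^2+(2\mu+1)|z|^2\le D_4|v|_\bfH^2\le\tfrac94D_4\e^{-2\mu t}|v(0)|_\bfH^2,
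\]
which gives~\eqref{goal}.\qed

\section{Concluding remarks and potential developments}\label{S:conc}
Locally supported solenoidal actuators can stabilize flows in rectangles. To serve all targets of size~$L$, they must meet every disc in~$\Omega$ of radius~$\sqrt{\kappa\nu/L}$. If they cover a fixed fraction of the area, they cannot give monotone decay at large rates.

\subsection{On the free dynamics}
The choice~$F=0$ in Main Result~\ref{MR:hole} gives a linearly unstable steady state in every convex polygon, for every viscosity. This confirms what is suspected for triangles in~\cite[Rem.~5.4]{RS}.

\subsection{On nonlinear and global stabilization}
Main Result~\ref{MR:hole} excludes every bound that is linear in the initial error. It does not exclude convergence to the target after an excursion of order~$\sqrt\varepsilon$ or larger. We do not know whether the exponent~$\frac12$ is attained. We also leave open whether Main Result~\ref{MR:stab}(ii) holds with~$M_*$ independent of~$R$, or in general polygons.

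\subsection{On other boundary conditions}
Outside~$\fkB$, the field~$q$ is irrotational and tangent to the boundary, so it satisfies the Lions conditions automatically. It does not satisfy the no-slip condition. Our argument does not cover that case.

\end{document}
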